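# Targeted Intervention in Random Graphs with Small Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner wants to maximize equilibrium welfare in a linear-quadratic network game with complementarities, but knows only the probabilities with which the edges independently appear. Brown and Patange showed that, for large budgets, spending along the first eigenvector of the expected adjacency matrix is near-optimal. They require a spectral gap of order $\sqrt{d\log n}$, where $n$ is the number of agents and $d$ bounds the expected degrees. We show that, at fixed accuracy and confidence, a gap of order $d/\lambda+\sqrt{\log(n/d)}$ suffices, where $\lambda$ is the first eigenvalue. No rank assumption is needed. When $n\ge d^4$, and under mild restrictions on the other parameters, our conditions are necessary in the worst case, up to a constant, for every intervention that does not observe the graph. This includes their dependence on accuracy and confidence. When $d=O(\lambda)$ and $\sqrt{\log n}\ll d\ll n$, the worst-case threshold for the gap is $(1+o(1))\sqrt{\log(n/d)}$. We also give a guarantee for all budgets, with a worse dependence on the accuracy.

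## 1 Introduction

When people respond to the efforts of their neighbors, an incentive offered to one person spreads through the network. A planner with limited funds should therefore look for the places where incentives are amplified most. Galeotti, Golub, and Goyal [9] solved this problem for linear-quadratic games. With complementary actions and a large budget, the answer is to spend along the first eigenvector of the adjacency matrix.

A planner often has a statistical model of the network and no list of its edges. Brown and Patange [4] proved that this can be enough: for random graphs with independent edges, the first eigenvector of the *expected* adjacency matrix obtains almost the optimal welfare. Their theorem needs the spectral gap of the expected matrix to dominate the spectral norm of the sampling noise. For dense graphs this means a gap of order $\sqrt{n\log n}$, which excludes networks made of similar, weakly linked communities.

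Does the gap really have to exceed the noise? If not, how small can it be? And when the expected eigenvector fails, could a better use of the distribution succeed? We answer these questions in the worst case over distributions.

### 1.1 Contributions

Let $\lambda$ be the first eigenvalue of the expected matrix, $g$ its spectral gap, and $d$ a bound on the expected degrees. For a competitive ratio of $1-\epsilon$ with probability $1-\delta$ at large budgets, the hypothesis of [4, Theorem 1] forces
$$g\gtrsim \frac{\sqrt{d\log(2n/\delta)}}{\epsilon^2}.$$
Our main result, Theorem 1, reaches the same conclusion for the same intervention when
$$\lambda\gtrsim\sqrt{\frac d\epsilon}\qquad\text{and}\qquad g\gtrsim\sqrt{\log\frac nd}+\frac{d/\lambda+\sqrt{\log(2/\delta)}}{\sqrt\epsilon}.$$
Up to the absolute constant, both conditions follow from the earlier one. For fixed $\epsilon$ and $\delta$, if the expected degrees are comparable, the required gap no longer grows with the degree. If $\lambda=\Omega(n)$, it falls from order $\sqrt{n\log n}$ to a constant.

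Theorem 2 covers every budget, using a modified intervention and larger powers of $1/\epsilon$. It needs no gap when network effects are sufficiently far below their critical strength.

We then show that Theorem 1 is tight. Under two growth conditions that limit the size of hubs, the worst-case threshold for the gap is $\sqrt{\log(n/d)}$ with leading constant exactly $1$ (Theorem 3). For $n\ge d^4$, large $d$, $g\le\lambda$, and small $\lambda/d$, $\epsilon$ and $\delta$, each of the four terms above is necessary up to a constant (Theorem 4). These lower bounds apply to every intervention chosen without seeing the graph.

### 1.2 Related Work

Parise and Ozdaglar [13] study interventions computed from a graphon. Klopp and Noskov [10] give non-asymptotic regret bounds for all budgets in terms of the operator-norm distance between the true and assumed networks. Dasaratha [6] proves concentration of centrality measures under a non-vanishing relative gap. Like [4], these arguments pay for the full norm of the noise. Combining the Davis–Kahan theorem with the sharp norm bound of Bandeira and van Handel [2] improves [4], but still requires $g\gtrsim\sqrt{(d+\log(n/\delta))/\epsilon}$.

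Gaps below the noise level are known to suffice under further spectral assumptions. O'Rourke, Vu, and Wang [12] treat low rank. Tran and Vu [16] pay polynomially for the number of eigenvalues near the one of interest, and Zhong [18] imposes a condition on all the gaps $\lambda_1-\lambda_j$ together. For low-rank signals, Liu, Wang, and Wang [11] identify a bias from heterogeneous variances, which is the analogue of our term $d/\lambda$. Our conditions involve only the first two eigenvalues, and the number of other eigenvalues near the top is unrestricted.

Two ideas in our proof come from earlier work. One is to treat the noise on the leading eigenspace separately from the rest, as in Eldridge, Belkin, and Wang [8] and in [12, 16]. The other is to compare trace moments with those of a small homogeneous matrix, as in [2]. We extend that comparison to noise multiplied on both sides by a non-negative matrix, so that the entries are dependent. The matrix Bernstein inequality would instead give a bound containing the product of $d/\lambda$ and $\sqrt{\log n}$. The general inequalities of [1, 3] improve on it but carry further logarithmic error terms.

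Our lower bounds concern the worst distribution with given parameters. Particular distributions can do better. For example, Chakraborty and Luh [5] show that the first eigenvector of a band random graph can concentrate while the gap tends to zero.

## 2 Model and Preliminary Results

We use the model of [4, 9]. Norms are Euclidean or spectral, and eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$. For a non-negative symmetric matrix, $v_1$ denotes a non-negative unit eigenvector for $\lambda_1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.1 Setting

There are $n\ge2$ agents on a graph with adjacency matrix $A$. Agent $i$ chooses $a_i\in\mathbb R$ and receives
$$b_ia_i-\tfrac12a_i^2+\beta\sum_jA_{ij}a_ia_j,$$
where $b_i\ge0$ and $\beta>0$. We call the game *stable* if $\beta\lambda_1(A)<1$. In that case the equilibrium is $(I-\beta A)^{-1}b$, and total welfare is half its squared norm.

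### 2.2 Targeted Intervention

An intervention with budget $C>0$ is a vector $y$ with $\|y\|^2\le C$. In a stable game it yields welfare
$$W(y)=\tfrac12\|(I-\beta A)^{-1}(b+y)\|^2 .$$
Its *competitive ratio* is $\operatorname{CR}(y)=W(y)/\max_{\|x\|^2\le C}W(x)$. An intervention is *oblivious* if it is independent of $A$. It may be randomized, and it may depend on $b$, $\beta$, $C$ and the law of $A$.

### 2.3 Random Graph Models

A *model* is a non-zero symmetric matrix $\bar A\in[0,1]^{n\times n}$. The entries $A_{ij}=A_{ji}$, $i\le j$, are independent Bernoulli variables with means $\bar A_{ij}$. Let $d\in[1,n]$ be any upper bound on the row sums of $\bar A$, and write
$$\lambda=\lambda_1(\bar A),\quad g=\lambda-\lambda_2(\bar A),\quad \ell=\log(n/d),\quad E=A-\bar A.$$
We have $\|\bar A\|=\lambda\le d$ and $g\le2\lambda$. Throughout, $v=v_1(\bar A)$, $u=v_1(A)$, and $\theta\in[0,\pi/2]$ is the angle between them. Thus $\sin\theta\le\|u-v\|\le\sqrt2\sin\theta$.

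## 3 Approximately Optimal Interventions

The following condition takes the place of the $(\epsilon,\delta)$-concentration of [4].

**Definition 1 ($(\epsilon,\delta)$-Separation).** For $\epsilon,\delta\in(0,1)$, the parameters $(n,d,\lambda,g)$ are *$(\epsilon,\delta)$-separated with constant $K$* if

1. $\lambda\ge K\sqrt{d/\epsilon}$, and
2. $g\ge K\max\left\{\sqrt\ell,\ \dfrac{d}{\lambda\sqrt\epsilon},\ \sqrt{\dfrac{\log(2/\delta)}{\epsilon}}\right\}$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. If the parameters of $\bar A$ are $(\epsilon,\delta)$-separated with constant $K$, then with probability at least $1-\delta$,*
$$\operatorname{CR}\big(\sqrt C\,v_1(\bar A)\big)\ge1-\epsilon$$
*simultaneously for all $b\ge0$, all $\beta$ for which the game is stable, and all budgets $C\ge16\|b\|^2/\epsilon^2$.*

The hypothesis in [4] is $\lambda(1-\kappa^2)\ge1024\sqrt{d\log(2n/\delta)}/\epsilon^2$, where $|\lambda_i(\bar A)|\le\kappa\lambda$ for $i>1$. Since $g\ge\lambda(1-\kappa^2)/2$, it implies separation with constant $256$. We do not compute $K$.

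If $d\ge\log n$, Theorem 1 also holds with $\ell$ replaced by $\log(\operatorname{tr}\bar A^2/\lambda^2)$, which is at most the logarithm of the rank of $\bar A$.

All proofs are in Appendix A. The main observation is that an eigenvector of $\bar A$ with a large eigenvalue is spread over many vertices, so most of the noise averages out along it. To treat all such eigenvectors at once, we apply the next lemma to $B=\bar A/\lambda$ with $\mu=d/\lambda^2$.

**Lemma 1.** *Let $B$ be a fixed symmetric, entrywise non-negative matrix with $\|B\|\le1$ and $(B^2)_{ii}\le\mu$ for all $i$, where $0<\mu\le1$.*

*(a) For a fixed unit vector $x$, with probability at least $1-\delta$,*
$$\|BEB\|\lesssim\sqrt{d\mu+\ell+\log(2/\delta)},\qquad\|BEx\|\lesssim\sqrt{d\mu+\log(2/\delta)}.$$

*(b) Along any sequence with $\ell\to\infty$, $d\mu=o(\ell)$ and $\mu\sqrt\ell\to0$, we have $\|BEB\|\le(1+o_{\mathbb P}(1))\sqrt\ell$.*

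This controls the top of the spectrum even when $g$ is far smaller than $\|E\|$.

**Proposition 1.** *Let $\tau=d/\lambda+\sqrt{\log(2/\delta)}$ and $T=\tau+\sqrt\ell$. There is an absolute constant $K_0$ such that, if $g\ge K_0T$, then with probability at least $1-\delta$,*
$$|\lambda_1(A)-\lambda|\le\frac{K_0T}{16}\le\frac g{16},\qquad\lambda_2(A)\le\lambda-\frac g8,\qquad\|u-v\|\lesssim\frac{\sqrt d}\lambda+\frac\tau g .$$

The last ingredient bounds the welfare loss by a quadratic function of the angle.

**Lemma 2.** *In a stable game, let $\rho=\frac{1-\beta\lambda_1(A)}{1-\beta\lambda_2(A)}$. For all $b\ge0$ and $C>0$,*
$$\operatorname{CR}(\sqrt Cv)\ge\max\left\{\frac{\cos^2\theta}{(1+\|b\|/\sqrt C)^2},\ 1-(\rho+\sin\theta)^2\right\}.$$

The second bound shows that $v$ is a good target at every budget when the game is close to instability. Further from instability, the planner can solve the problem on $\bar A$ instead. Together these rules cover all budgets.

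**Theorem 2.** *There is an absolute constant $K$ with the following property. Fix $b\ge0$, $\beta>0$ and $\epsilon,\delta\in(0,1)$. Put $\Lambda=\max\{\lambda,1/\beta\}$ and $\Gamma=\Lambda-\lambda_2(\bar A)$, and assume*
$$\Lambda\ge\frac{K\sqrt d}{\epsilon},\qquad\Gamma\ge\frac K{\epsilon^{3/2}}\left(\frac d\Lambda+\sqrt{\ell+\log(2/\delta)}\right).$$
*If $1/\beta-\lambda\ge\sqrt\epsilon\,\Gamma/100$, let $\hat y_C$ be an optimal intervention with budget $C$ for the weighted graph $\bar A$. Otherwise let $\hat y_C=\sqrt Cv$. With probability at least $1-\delta$, if the game is stable then $\operatorname{CR}(\hat y_C)\ge1-\epsilon$ for every $C>0$.*

Since $\Lambda\ge\lambda$ and $\Gamma\ge g$, these assumptions also follow from those of [4], up to the constant. They can hold with $g=0$. We do not claim that the powers of $\epsilon$ in Theorem 2 are optimal.

## 4 Suboptimality of Oblivious Interventions

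We now show that the limits of Theorem 1 come from not observing the graph, and apply equally to every other oblivious intervention.

### 4.1 The Threshold for the Gap

Suppose that one of many disjoint communities is slightly denser in expectation. If its advantage is too small, some other community will overtake it by chance, and the planner cannot tell which. When hubs are not too large, this example is asymptotically the worst one.

**Theorem 3.** *Fix $\eta\in(0,1)$, and consider sequences of models with*
$$d/\lambda=o(\sqrt\ell)\qquad\text{and}\qquad d\sqrt\ell=o(\lambda^2).\tag{1}$$

*(a) If $g\ge(1+\eta)\sqrt\ell$, then $\|u-v\|\to0$ in probability. For fixed $\epsilon$ and $\delta$, the conclusion of Theorem 1 eventually holds.*

*(b) Let $r,m$ be integers with $r\to\infty$ and $m/\sqrt{\log r}\to\infty$. There are models satisfying (1) with $n=rm$, $d=m$ and $g=(1-\eta)\sqrt\ell$, and deterministic values of $\beta$, for which the game is stable with probability tending to one and, when $b=0$, the competitive ratio of every oblivious intervention tends to $0$ in probability.*

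Condition (1) holds whenever $d=O(\lambda)$ and $\sqrt{\log n}\ll d\ll n$.

### 4.2 Necessity of Separation

Separation is preserved when $\lambda$ or $g$ increases. Theorem 1 is therefore a guarantee for the class $\mathcal M(n,d,\lambda,g)$ of models on $n$ vertices with expected degrees at most $d$, first eigenvalue at least $\lambda$, and gap at least $g$. The next theorem is its converse.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $d\ge1/c$, $n\ge d^4$, $0<g\le\lambda\le cd$ and $\epsilon,\delta\in(0,c]$. Suppose that $(n,d,\lambda,g)$ is not $(\epsilon,\delta)$-separated with constant $c$. Then there are a model in $\mathcal M(n,d,\lambda,g)$ and a value $\beta>0$ such that, for $b=0$, every budget and every oblivious $y$,*
$$\Pr\big[\text{the game is stable and }\operatorname{CR}(y)<1-\epsilon\big]>\delta .$$

Each term of Definition 1 has its own obstruction. The term $\sqrt\ell$ comes from Theorem 3(b). The term $\sqrt{d/\epsilon}$ comes from hubs whose neighbors cannot be predicted. The term $d/(\lambda\sqrt\epsilon)$ appears when those neighbors are themselves hubs of other communities. The term involving $\delta$ comes from a rare imbalance between two communities.

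## References

1. Bandeira, A.S., Boedihardjo, M.T., van Handel, R.: Matrix concentration inequalities and free probability. Invent. Math. 234 (2023)
2. Bandeira, A.S., van Handel, R.: Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 44 (2016)
3. Brailovskaya, T., van Handel, R.: Universality and sharp matrix concentration inequalities. Geom. Funct. Anal. 34 (2024)
4. Brown, W., Patange, U.: Targeted intervention in random graphs. arXiv:2007.06445 (2020)
5. Chakraborty, S., Luh, K.: An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs. arXiv:2612.22704 (2026)
6. Dasaratha, K.: Distributions of centrality on networks. Games Econ. Behav. 122 (2020)
7. Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd edn. Springer (1998)
8. Eldridge, J., Belkin, M., Wang, Y.: Unperturbed: spectral analysis beyond Davis–Kahan. arXiv:1706.06516 (2017)
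9. Galeotti, A., Golub, B., Goyal, S.: Targeting interventions in networks. Econometrica 88 (2020)
10. Klopp, O., Noskov, F.: Low-rank graphon estimation: theory and applications to graphon games. arXiv:2503.09299 (2025)
11. Liu, F., Wang, K., Wang, W.: Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263 (2026)
12. O'Rourke, S., Vu, V., Wang, K.: Random perturbation of low rank matrices: improving classical bounds. Linear Algebra Appl. 540 (2018)
13. Parise, F., Ozdaglar, A.: Graphon games: a statistical framework for network games and interventions. Econometrica 91 (2023)
14. Robbins, H.E.: A theorem on graphs, with an application to a problem of traffic control. Amer. Math. Monthly 46 (1939)
15. Talagrand, M.: Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS 81 (1995)
16. Tran, P., Vu, V.: Davis–Kahan theorem under a moderate gap condition. arXiv:2510.22393 (2025)
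17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
18. Zhong, Y.: Eigenvector under random perturbation: a nonasymptotic Rayleigh–Schrödinger theory. arXiv:1702.00139 (2017)

## A Omitted Proofs

Facts F1–F5 are standard results, stated in Appendix B.

### A.1 Two Lemmas on General Matrices

The first lemma is deterministic.

**Lemma 3.** *Let $D>0$, and let $P$ project onto the eigenvectors of $\bar A$ with eigenvalue greater than $\lambda-D$. Put*
$$\omega=\|E\|,\quad\pi=\|PEP\|,\quad\zeta=\|Ev\|,\quad\xi=\|PEv\|,\quad\sigma=\pi+4\omega^2/D.$$
*If $\omega\le D/4$ and $g>\sigma+\xi$, then*
$$\lambda-\xi\le\lambda_1(A)\le\lambda+\sigma,\qquad\lambda_2(A)\le\lambda-\min\{g-\sigma,D/2\},$$
$$\sin\theta\le\frac{2\zeta}D+\frac{2(\xi+2\omega\zeta/D)}{g-\sigma-\xi}.$$

*Proof.* Let $Q=I-P$. For every $x$,
$$\langle x,Ex\rangle\le\pi\|Px\|^2+2\omega\|Px\|\|Qx\|+\omega\|Qx\|^2\le\sigma\|Px\|^2+\tfrac D2\|Qx\|^2.$$
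So $A\preceq\bar A+\sigma P+\frac D2Q$. This gives the upper bound on $\lambda_1(A)$, and restricting to $v^\perp$ gives the bound on $\lambda_2(A)$. Also $\lambda_1(A)\ge\langle v,Av\rangle\ge\lambda-\xi$.

Write $u=(\cos\theta)v+x+w$, with $x=(P-vv^\top)u$ and $w=Qu$. Projecting the equation $(\lambda_1(A)I-\bar A)u=Eu$ gives
$$(g-\xi)\|x\|\le\xi+\pi\|x\|+\omega\|w\|,\qquad(D-\xi)\|w\|\le\zeta+\omega\|x\|+\omega\|w\|.$$
Since $\xi\le\omega\le D/4$, the second inequality gives $\|w\|\le2(\zeta+\omega\|x\|)/D$. The first then gives $(g-\sigma-\xi)\|x\|\le\xi+2\omega\zeta/D$. Finally, $\sin\theta\le\|x\|+\|w\|\le2\|x\|+2\zeta/D$. ∎

For $B$ as in Lemma 1 and an even integer $q\ge2$, define $\Phi(X)=\operatorname{tr}(BXB)^q$ on symmetric matrices. This function is convex, and $\|BXB\|^q\le\Phi(X)$. It is also a polynomial with non-negative coefficients. Hence, if $X$ and $Y$ are symmetric and each has independent entries on and above the diagonal,
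$$|\mathbb E X_{ij}^k|\le\mathbb EY_{ij}^k\ \text{ for all }i,j,k\quad\Longrightarrow\quad\mathbb E\Phi(X)\le\mathbb E\Phi(Y).\tag{2}$$

**Lemma 4.** *Let $B$ and $\mu$ be as in Lemma 1. Let $S\in[0,1]^{n\times n}$ be symmetric with row sums at most $\Delta$, and let $N=\lfloor\Delta\mu\rfloor+1$. Let $Z$ ($n\times n$) and $Z'$ ($N\times N$) have independent, symmetrically distributed entries with all moments finite. Suppose that, for even $k$, the $k$th cumulants of $Z_{ij}$ and $Z'_{ij}$ are $S_{ij}c_k$ and $\mu^{k-2}c_k$ respectively, where $c_k\ge0$. Then $H=Z'+Z'^\top$ satisfies*
$$\mathbb E\Phi(Z+Z^\top)\le\operatorname{tr}(B^2)\;\mathbb E\|H\|^q .$$

*Proof.* Put $G=B^2$. This matrix is entrywise non-negative and $0\preceq G\preceq I$. So for $k\ge1$,
$$0\le(G^k)_{ij}\le\sqrt{G_{ii}G_{jj}}\le\mu.\tag{3}$$

*The expansion.* Expand $\mathbb E\operatorname{tr}((Z+Z^\top)G)^q$ by choosing $Z$ or $Z^\top$ in each position, writing out the products, and applying the moment–cumulant formula. A joint cumulant of entries of $Z$ vanishes unless they are all the same entry and their number is even. We obtain one term for each choice of transposes and each partition $\mathcal P$ of $[q]$ into blocks of even size.

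To describe this term, form a multigraph. Each block has two nodes, standing for its common row index and its common column index, and these are joined by an *$S$-edge*. Each of the $q$ factors $G$ gives a *$G$-edge* between the nodes of its two indices. The term equals $\Sigma\prod_{I\in\mathcal P}c_{|I|}$, where
$$\Sigma=\sum_{\phi:\,\text{nodes}\to[n]}\ \prod_{S\text{-edges }xy}S_{\phi(x)\phi(y)}\prod_{G\text{-edges }xy}G_{\phi(x)\phi(y)}.$$
The multigraph is connected, because the trace passes through every position. Call the components formed by the $G$-edges *clusters*, and let $f$ be their number.

The same expansion applies to $\mathbb E\operatorname{tr}H^q$, with the identity in place of $G$. There the corresponding term is $N^f\mu^{q-2|\mathcal P|}\prod_Ic_{|I|}$. Since $\operatorname{tr}H^q\le N\|H\|^q$, it suffices to prove
$$\Sigma\le\operatorname{tr}(G)\,N^{f-1}\mu^{q-2|\mathcal P|}.\tag{4}$$

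*One cluster.* Both nodes of a block $I$ have $G$-degree $|I|$, with loops counted twice. These degrees are even, so no cluster has a bridge. Consider a cluster with $e$ edges and $p$ nodes. Choose any node as its root, and fix the root's label $i$.

By F1, the cluster is built from its root by adding $e-p+1$ ears. Sum over the labels of their inner nodes, taking the last ear first. An ear of length $k$ contributes an entry of $G^k$, which is at most $\mu$ by (3). The first ear is closed at the root, so it contributes at most $G_{ii}$. The total weight of the cluster, given $i$, is therefore at most $G_{ii}\mu^{e-p}$.

*All clusters.* Keep $f-1$ of the $S$-edges that join the clusters into a tree, and bound the other $S$-factors by $1$. This is allowed because all factors are non-negative. Remove leaf clusters one at a time, rooting each at the endpoint of its remaining $S$-edge. As $\sum_iS_{ji}G_{ii}\le\Delta\mu\le N$ for all $j$, each removal contributes at most $N\mu^{e-p}$. The last cluster contributes at most $\operatorname{tr}(G)\mu^{e-p}$. The exponents $e-p$ sum to $q-2|\mathcal P|$, which proves (4). ∎

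### A.2 Proofs for Section 3

**Proof of Lemma 1(a).** By independence,
$$\mathbb E\|BEx\|^2\le2\sum_{i,j}\bar A_{ij}\|Be_i\|^2x_j^2\le2d\mu.$$
The function $\|BEx\|$ is convex and $\sqrt2$-Lipschitz in $(A_{ij})_{i\le j}$. So F2 gives the second bound with probability at least $1-\delta/2$.

For the first bound, we use only the following properties of $\ell\ge0$:
$$\log n\le d+\ell,\qquad\operatorname{tr}B^2\le e^{d\mu+\ell}.\tag{5}$$
The latter holds because $\operatorname{tr}B^2\le n\mu=d\mu\,e^\ell$. Let $q$ be the least even integer that is at least $d\mu+\ell+\log(2/\delta)$.

Symmetrization gives $\mathbb E\Phi(E)\le2^q\,\mathbb E\Phi(\tilde A)$, where $\tilde A$ is $A$ with an independent random sign on each edge. Let $Z_{ij}=A_{ij}X_{ij}$, where the $X_{ij}$ are independent standard Gaussians indexed by ordered pairs. By (2), applied conditionally on $A$, we have $\mathbb E\Phi(\tilde A)\le\mathbb E\Phi(Z+Z^\top)$.

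Still conditioning on $A$, apply Lemma 4 with $S=A$ and with $\Delta$ the largest row sum of $A$. Together with F3, this gives
$$(\mathbb E\Phi(E))^{1/q}\lesssim(\operatorname{tr}B^2)^{1/q}\big(\mathbb E(\Delta\mu+q)^{q/2}\big)^{1/q}.$$
Each row sum of $A$ has exponential moment at most $e^{2d}$, so $\Pr[\Delta\ge2d+\log n+t]\le e^{-t}$. By (5), $\|\Delta\|_{L^{q/2}}\lesssim d+\ell+q$ and $(\operatorname{tr}B^2)^{1/q}\le e$. As $\mu\le1$, we get $(\mathbb E\|BEB\|^q)^{1/q}\lesssim\sqrt q$. Markov's inequality gives $\|BEB\|\lesssim\sqrt q$ except with probability $e^{-q}\le\delta/2$. ∎

**Proof of Lemma 1(b).** Symmetrizing all of $E$ would lose a constant factor. We first move its higher moments into a component of small variance, and symmetrize only that component.

Fix $J\ge1$ and put $s_{ij}=\bar A_{ij}(1-\bar A_{ij})\le1/4$. Let $X_s$ be a centered Gaussian of variance $s$, and let $\Pi_s,\Pi_s'$ be Poisson with mean $s/J^3$, all independent. Define
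$$Y_s=X_s+J(\Pi_s-s/J^3),\qquad L_s=X_s+J(\Pi_s-\Pi'_s).$$
The variable $Y_s$ is centered. Its second cumulant is $s(1+1/J)$, and its $k$th is $sJ^{k-3}$ for $k\ge3$. Hence $\mathbb EY_s^k\ge s$ for all $k\ge2$.

Since $|E_{ij}|\le1$, we have $|\mathbb EE_{ij}^k|\le s_{ij}$ for $k\ge2$. By (2), replacing each $E_{ij}$, $i\le j$, by an independent copy of $Y_{s_{ij}}$ does not decrease $\mathbb E\Phi$. By Jensen's inequality, neither does then replacing $Y_{s_{ij}}$ by $L_{s_{ij}}$. Moreover,
$$\log\mathbb Ee^{tL_s}=s\left(\frac{t^2}2+\frac{2(\cosh Jt-1)}{J^3}\right).\tag{6}$$
So the cumulants of $L_s$ are non-negative and linear in $s$.

Take independent $Z_{ij}\sim L_{s_{ij}/2}$ for all ordered pairs. Off the diagonal, $Z_{ij}+Z_{ji}\sim L_{s_{ij}}$. On the diagonal, the cumulants of $2Z_{ii}$, and hence its moments, dominate those of $L_{s_{ii}}$. Thus $\mathbb E\Phi(E)\le\mathbb E\Phi(Z+Z^\top)$.

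Apply Lemma 4 with $S_{ij}=4s_{ij}$, with $\Delta=4d$, with $c_k$ the cumulants of $L_{1/8}$, and with $Z'_{ij}\sim\mu L_{1/(8\mu^2)}$. Then $N=o(\ell)$ and
$$\mathbb E\|BEB\|^q\le d\mu\,e^\ell\;\mathbb E\|H\|^q.\tag{7}$$

Put $\alpha=1+4/J$. For a unit vector $x$ we have $\langle x,Hx\rangle=2\sum_{i,j}x_ix_jZ'_{ij}$. By (6) and the inequality $\cosh t-1\le t^2$ for $|t|\le1$,
$$\mathbb Ee^{t\langle x,Hx\rangle}\le e^{\alpha t^2/4}\qquad\text{for }|t|\le1/(2J\mu).$$
Take $q=2\lceil\ell\rceil$ and $t=\sqrt{2q/\alpha}$. This $t$ is eventually in the allowed range, because $\mu\sqrt\ell\to0$. The inequality $|y|^q\le(q/(et))^qe^{t|y|}$ now gives
$$\mathbb E|\langle x,Hx\rangle|^q\le2e^{-q/2}(\alpha q/2)^{q/2}.$$
Sum this over the net in F3 and substitute in (7). The factor $e^{-q/2}$ cancels $e^\ell$, leaving
$$\mathbb E\|BEB\|^q\le e^{o(\ell)}\Big((1+1/J)\sqrt{\alpha\lceil\ell\rceil}\Big)^q.$$
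Since $J$ can be any fixed large number, Markov's inequality proves the claim. ∎

We record how Lemma 1 is used. Suppose $\Lambda\ge\max\{\lambda,\sqrt d\}$. Then $B=\bar A/\Lambda$ is admissible with $\mu=d/\Lambda^2$, because $\sum_j\bar A_{ij}^2\le d$. If $P$ projects onto the eigenvectors of $\bar A$ with eigenvalue above $t\Lambda$, where $t>0$, then
$$\|PEP\|\le t^{-2}\|BEB\|,\qquad\|PEx\|\le t^{-1}\|BEx\|.\tag{8}$$
The choice $B=I$, $\mu=1$ is also admissible, and it bounds $\|E\|$ and $\|Ex\|$.

**Proof of Proposition 1.** Since $2\lambda\ge g\ge K_0T$, we have $\lambda^2\ge K_0d/2$ and $\lambda\ge K_0T/2$. Use the notation of Lemma 3 with $D=\lambda/2$. By Lemma 1(a) and (8), with probability at least $1-\delta$,
$$\pi\lesssim T,\qquad\xi\lesssim\tau,\qquad\omega\lesssim\sqrt d+T,\qquad\zeta\lesssim\sqrt d+\sqrt{\log(2/\delta)}.$$
Hence $\omega\lesssim\lambda/\sqrt{K_0}$ and $\omega^2/\lambda\lesssim T$, with constants independent of $K_0\ge2$. For large $K_0$ we get $\omega\le D/4$ and $\sigma,\xi\le K_0T/16$.

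Lemma 3 gives the eigenvalue bounds, since $D/2\ge g/8$. It also gives
$$\sin\theta\lesssim\frac\zeta\lambda+\frac\tau g+\frac{(\sqrt d+T)\zeta}{\lambda g}\lesssim\frac\zeta\lambda+\frac\tau g\lesssim\frac{\sqrt d}\lambda+\frac\tau g .$$
The second step uses $T\le g$ and $\sqrt d\,\zeta/\lambda\lesssim\tau$. The third uses $g\le2\lambda$. ∎

**Proof of Lemma 2.** Let $R=(1-\beta\lambda_1(A))(I-\beta A)^{-1}$. Welfare is proportional to $F(y)=\|R(b+y)\|^2$. We have $Ru=u$, and $R$ has norm $\rho\le1$ on $u^\perp$. Also $b_u:=\langle b,u\rangle\ge0$. Thus $F(y)\le(\|b\|+\sqrt C)^2$ for every intervention $y$, while $F(\sqrt Cv)\ge C\cos^2\theta$. This proves the first bound.

For the second we may assume $\rho<1$. Put $h=\|R(b-b_uu)\|$ and $V=(b_u+\sqrt C)^2+h^2$. If the component of $y$ in $u^\perp$ has norm $t$, then
$$F(y)\le(b_u+\sqrt C)^2-t^2+(h+\rho t)^2\le(b_u+\sqrt C)^2+\frac{h^2}{1-\rho^2}\le\frac V{1-\rho^2}.$$
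On the other hand, since $2h\sqrt C\le V$,
$$F(\sqrt Cv)\ge(b_u+\sqrt C)^2\cos^2\theta+h^2-2h\rho\sqrt C\sin\theta\ge V(1-\sin^2\theta-\rho\sin\theta).$$
So the ratio is at least $1-\rho^2-\sin^2\theta-\rho\sin\theta\ge1-(\rho+\sin\theta)^2$. ∎

**Proof of Theorem 1.** For large $K$, separation implies $g\ge K_0T$. Proposition 1 then gives $\sin\theta\lesssim\sqrt\epsilon/K$ with probability at least $1-\delta$, so that $\cos^2\theta\ge1-\epsilon/2$. This event does not depend on $b$, $\beta$ or $C$. On it, Lemma 2 gives a ratio of at least $(1-\epsilon/2)(1+\epsilon/4)^{-2}\ge1-\epsilon$.

If $d\ge\log n$, then (5) holds for both $B=I$ and $B=\bar A/\lambda$ with $\log(\operatorname{tr}\bar A^2/\lambda^2)$ in place of $\ell$. The same argument then proves the variant stated after the theorem. ∎

**Proof of Theorem 2.** Write $z=1/\beta$, $s=z-\lambda$ and $T'=d/\Lambda+\sqrt{\ell+\log(2/\delta)}$. Note that $\Gamma\le2\Lambda$.

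*Case 1: $s<\sqrt\epsilon\,\Gamma/100$.* Here $\lambda\ge0.98\Lambda$ and $g\ge0.99\Gamma$, so Proposition 1 applies. It gives $\sin\theta\lesssim\epsilon/K$ and, in a stable game,
$$\rho=\frac{z-\lambda_1(A)}{z-\lambda_2(A)}\le\frac{\sqrt\epsilon\,\Gamma/100+O(T')}{g/16}\le\frac{\sqrt\epsilon}2$$
for large $K$. The second bound of Lemma 2 finishes this case.

*Case 2: $s\ge\sqrt\epsilon\,\Gamma/100$.* Here $\Lambda=z$ and $T'/s\lesssim\epsilon/K$. Let $\bar R=(zI-\bar A)^{-1}$. Let $P$ project onto the eigenvectors of $\bar A$ with eigenvalue above $z/2$, and let $Q=I-P$. By Lemma 1(a) and (8), with probability at least $1-\delta$,
$$\pi:=\|PEP\|\lesssim T',\qquad\omega:=\|E\|\lesssim\sqrt d+T',\qquad\|PE\bar Rb\|\lesssim T'\|\bar Rb\|.$$
Then $\omega/z\lesssim\epsilon/K$ and $\omega^2/z\lesssim T'$. Consequently
$$\chi:=\frac\pi s+\frac{2\omega}z+\frac{2\omega^2}{zs}\lesssim\frac\epsilon K .$$

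Suppose the game is stable, and let $R=(zI-A)^{-1}$. For any $x$, the vectors $a=\bar Rx$ and $w=(R-\bar R)x$ satisfy $(zI-\bar A)w=E(a+w)$. Projecting gives
$$\|Qw\|\le\frac{2\omega}z(\|a\|+\|w\|),\qquad s\|Pw\|\le\|PEa\|+\pi\|w\|+\omega\|Qw\|.$$
So $\|w\|\le\|PEa\|/s+\chi(\|a\|+\|w\|)$. As $\chi\le1/2$ for large $K$,
$$\|w\|\le2\|PEa\|/s+2\chi\|a\|.$$
For $x=b$, this gives $\|w\|\lesssim(\epsilon/K)\|\bar Rb\|$. For $\|x\|\le\sqrt C$, we have $\|a\|\le\sqrt C/s$ and $\|Qa\|\le2\sqrt C/z$. Then $\|PEa\|\le\chi\sqrt C$, and so $\|w\|\le4\chi\sqrt C/s$.

Let $V=\|\bar R(b+\hat y_C)\|$. Comparing $\hat y_C$ with $0$ and with $\sqrt Cv$ shows that $V\ge\max\{\|\bar Rb\|,\sqrt C/s\}$. Hence $\|(R-\bar R)(b+y)\|\lesssim(\epsilon/K)V$ for every intervention $y$. It follows that $\|R(b+y)\|\le(1+O(\epsilon/K))V$ for all such $y$, while $\|R(b+\hat y_C)\|\ge(1-O(\epsilon/K))V$. Taking $K$ large completes the proof. ∎

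### A.3 Proofs for Section 4

**Proof of Theorem 3(a).** Since $\lambda\le d$, condition (1) gives $\ell\to\infty$, $\sqrt\ell=o(\lambda)$ and $\sqrt d=o(\lambda)$. Choose $\eta'\in(0,1)$ with $(1-\eta')^{-2}\le1+\eta/2$, and use Lemma 3 with $D=\eta'\lambda$.

By (1), Lemma 1(b) applies to $B=\bar A/\lambda$. With (8), it gives $\pi\le(1+\eta/2+o_{\mathbb P}(1))\sqrt\ell$. Lemma 1(a) gives $\xi=O_{\mathbb P}(d/\lambda)$ and $\zeta\le\omega=O_{\mathbb P}(\sqrt{d+\ell})$. Thus $\omega/D=o_{\mathbb P}(1)$, and both $\xi$ and $\omega^2/D$ are $o_{\mathbb P}(\sqrt\ell)$.

It follows that $g-\sigma-\xi\ge(\eta/2-o_{\mathbb P}(1))\sqrt\ell$, and Lemma 3 gives $\sin\theta=o_{\mathbb P}(1)$. Lemma 2 gives the welfare statement. ∎

In the lower bounds $b=0$, so we may take $C=1$. By conditioning, it suffices to prove bounds that are uniform over deterministic $y$. We may also take $y$ to be a non-negative unit vector, since $(I-\beta A)^{-1}$ is entrywise non-negative in a stable game.

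**Proof of Theorem 3(b).** Here $\ell=\log r$. Take $r$ disjoint Erdős–Rényi blocks of $m$ vertices each. The first has edge probability $\frac12+(1-\eta)\sqrt\ell/(m-1)$, and the others have edge probability $\frac12$. Then $g=(1-\eta)\sqrt\ell$ and $\lambda\sim m/2$, so (1) holds.

Let $\nu_j$ be the first eigenvalue of the realized block $j$. It is at least that block's average degree. By F4, for $j\ge2$,
$$\Pr\Big[\nu_j\ge\tfrac{m-1}2+(1-\tfrac\eta2)\sqrt\ell\Big]\ge r^{-(1-\eta/2)^2+o(1)}.$$
The blocks are independent, so some block reaches this level with probability tending to one. By F2, $\lambda_1(A)=\mathbb E\lambda_1(A)+O_{\mathbb P}(1)$. Hence
$$\mathbb E\lambda_1(A)\ge\tfrac{m-1}2+(1-\tfrac\eta2)\sqrt\ell-O(1).$$

Set $1/\beta=z=\mathbb E\lambda_1(A)+\ell^{1/4}$. With probability tending to one, $0<z-\lambda_1(A)\le2\ell^{1/4}$. Proposition 1, applied to a single block with $n=d=m$, gives
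$$\nu_j\le\tfrac{m-1}2+(1-\eta)\sqrt\ell+O_{\mathbb P}(1),$$
where the tail bound does not depend on $j$. Therefore $\min_j\Pr[z-\nu_j\ge\eta\sqrt\ell/4]\to1$.

Let $X_j=(z-\lambda_1(A))^2/(z-\nu_j)^2$ if the game is stable, and $X_j=0$ otherwise. Then $0\le X_j\le1$, and the preceding bounds give $\max_j\mathbb EX_j\to0$. If $y^{(j)}$ is the restriction of $y$ to block $j$, then in a stable game
$$\operatorname{CR}(y)\le\sum_j\|y^{(j)}\|^2X_j.$$
The expectation of the right side tends to zero uniformly in $y$.

The same bound holds if isolated vertices are added, by counting them as part of the first block. ∎

**Proof of Theorem 4.** In this proof $\lambda$ and $g$ are the parameters of the class. We write $\lambda',g',v'$ for the first eigenvalue, gap and first eigenvector of a constructed model. Each construction is padded to $n$ vertices with isolated vertices. The constant $c$ is chosen last, small enough for all the inequalities below. We say that $y$ *fails* if the game is stable and $\operatorname{CR}(y)<1-\epsilon$.

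We apply Proposition 1 before padding, which does not affect its conclusions. Suppose these conclusions hold, and let $1/\beta=\lambda'+g'/8$. Then the game is stable and $\rho\le3/4$. Hence $\operatorname{CR}(y)\le1-\frac7{16}(1-\langle y,u\rangle^2)$, and so
$$y\text{ fails whenever }\|y-u\|>3\sqrt\epsilon.\tag{9}$$

*Case 1: $g\le\sqrt\ell/4$.* Take $\eta=1/2$ in Theorem 3(b). That result holds along every admissible sequence, uniformly in $y$ and in the padding. So there is an absolute $L_1$ such that, if $\sqrt{\log r}\ge L_1$ and $m\ge L_1\sqrt{\log r}$, then for every $y$ the game is stable and $\operatorname{CR}(y)<1/2$ with probability above $1/2$.

Take $m=\lfloor d\rfloor$ and $r=\lceil\exp\max\{L_1^2,4g^2\}\rceil$. Both requirements hold, because $g\le cd$ and $d\ge1/c$. Also $rm\le n$, because $4g^2\le\ell/4$ and $\ell\ge3\log(1/c)$. Finally $\lambda'\ge(m-1)/2\ge\lambda$ and $g'=\frac12\sqrt{\log r}\ge g$, so the model is in the class.

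*A construction with hubs.* From now on $m=\lfloor d/2\rfloor$. Take a complete bipartite graph $K_{a,m}$ with $a\le m$, and call the vertices on its side of size $a$ *hubs*. Add $am^2$ disjoint copies of a rooted graph $F$. This graph is either a single vertex, or $K_{a,m'}$ with $m'<m$, rooted on its side of size $a$. Let $A_0$ be the adjacency matrix of this deterministic graph. Now join each hub to each root independently with probability $1/(am)$.

Expected degrees are at most $d$, and the number of vertices lies between $d$ and $d^4$. Put $h=\sqrt{am}-\lambda_1(F)$, and let $\varphi$ be the root entry of $v_1(F)$. We claim that, for a large absolute constant $L$, every $y$ fails with probability at least $0.7$ provided that
$$a\ge L,\qquad h\ge L\big(\sqrt{m/a}+\sqrt{\log d}\big),\qquad\frac{\varphi\sqrt m}h\ge20\max\{\sqrt\epsilon,m^{-1/2}\}.\tag{10}$$

The matrix $A_0$ has first eigenvalue $\sqrt{am}$ and gap $h$, and $\|\bar A-A_0\|=1$. By F5,
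$$|\lambda'-\sqrt{am}|\le1,\qquad|g'-h|\le2,\qquad\|v'-v_1(A_0)\|\lesssim1/h.$$
By (10), Proposition 1 applies with failure probability $0.1$. On its event, $\|u-v_1(A_0)\|\lesssim L^{-1/2}$ and $0<\lambda_1(A)-\lambda_1(F)\le1.2h$. The vector $v_1(A_0)$ has squared mass $1/2$ on the hubs, so $u$ has squared mass at least $1/3$ there.

By the Chernoff bound, every hub receives at least $m/2$ random edges, except with probability $ae^{-m/8}\le0.1$. Let $U$ be the union of the copies of $F$ that receive an edge. A given copy belongs to $U$ with probability at most $1/m$. So, by Markov's inequality, the restriction $y_U$ satisfies $\|y_U\|^2\le10/m$ except with probability $0.1$.

Assume all three events. Let $u^{(j)}$ be the restriction of $u$ to copy $j$, whose root is $o_j$. The eigenvalue equation gives
$$(\lambda_1(A)-\lambda_1(F))\,\langle u^{(j)},v_1(F)\rangle=\varphi\sum_{\text{hubs }i}A_{io_j}u_i.$$
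Square this identity and sum over $j$. Since $u\ge0$,
$$\|u_U\|^2\ge\frac{\varphi^2}{(1.2h)^2}\sum_{\text{hubs }i}u_i^2\sum_jA_{io_j}\ge\frac{\varphi^2m}{9h^2}.$$
By (10), $\|y-u\|\ge\|u_U\|-\|y_U\|>3\sqrt\epsilon$. The claim follows from (9).

In the next two cases we take $a=\lceil\max\{2L,16\lambda^2/m\}\rceil$. Then $a\le m/400$ and $\sqrt{am}\ge4\lambda$, and $\lambda'\ge\lambda$.

*Case 2: $\lambda\le\sqrt{d/\epsilon}/200$.* Let $F$ be a single vertex. Then $h=\sqrt{am}$, so $g'\ge g$, and $\varphi\sqrt m/h=a^{-1/2}$. The case assumption and $\epsilon\le c$ give $a\epsilon\le1/400$. Together with $2L\le a\le m/400$ and $d\ge1/c$, this verifies (10).

We may now assume that Cases 1 and 2 do not apply. Then
$$g\gtrsim\sqrt{\log d},\qquad a\asymp\lambda^2/d\gtrsim1/c,\qquad\epsilon\ge1/m,\tag{11}$$
where the last inequality uses $\lambda\le cd$. Since separation fails, one of two cases remains.

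*Case 3: $g<cd/(\lambda\sqrt\epsilon)$.* Let $F=K_{a,m'}$, so that $\varphi=(2a)^{-1/2}$. Put
$$h_0=\max\big\{g+2,\ L(\sqrt{m/a}+\sqrt{\log d})\big\}.$$
Since $g\le\sqrt{am}/4$ and both $a$ and $d$ are large, $h_0\le\sqrt{am}/3$. As $m'$ decreases from $m$ to $\lceil m/4\rceil$, the value $h=\sqrt a(\sqrt m-\sqrt{m'})$ rises from $0$ past $\sqrt{am}/3$, in steps of at most $1$. Choose $m'$ with $h_0\le h\le h_0+1$. Then $g'\ge g$.

By (11), $\sqrt{m/a}\asymp d/\lambda$ and $h\lesssim L(g+d/\lambda)$. Therefore
$$\frac{h\sqrt\epsilon}{\varphi\sqrt m}\lesssim L\left(\frac{g\lambda\sqrt\epsilon}d+\sqrt\epsilon\right)\le L(c+\sqrt c).$$
This is below $1/20$ for small $c$. As $\epsilon\ge1/m$, condition (10) holds.

*Case 4: $g<c\sqrt{\log(2/\delta)/\epsilon}$.* Put $h=\max\{g,\epsilon^{-1/2}\}$ and $t=L_2\sqrt\epsilon\,h$, where $L_2$ is a large absolute constant. By (11), $t\le h\le m/10$ for small $c$.

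Take two groups of $m$ vertices without loops, with edge probability $1/2$ inside each group and $h/m$ between them. This model has first eigenvalue $(m-1)/2+h$ and gap $2h$, so it is in the class.

Define two tilted laws $\Pr_\pm$ by changing the probabilities inside the groups to $\frac12\pm\frac t{m-1}$ and $\frac12\mp\frac t{m-1}$. On vectors that are constant on each group, their expected matrices act as
$$\frac{m-1}2I+\begin{pmatrix}\pm t&h\\h&\mp t\end{pmatrix}.$$
Their other eigenvalues are non-positive. The two models therefore have the same first eigenvalue and the same gap $2\sqrt{h^2+t^2}$, so they prescribe the same $\beta$ in (9). Use this $\beta$.

Their first eigenvectors $v_\pm$ form an angle $\arctan(t/h)$, so $\|v_+-v_-\|\ge L_2\sqrt\epsilon/2$. Apply Proposition 1 with $2m$ as both the number of vertices and the degree bound. With $\Pr_\pm$-probability at least $3/4$, its conclusions hold and
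$$\|u-v_\pm\|\lesssim m^{-1/2}+1/h\lesssim\sqrt\epsilon.$$
Any $y$ is at distance at least $L_2\sqrt\epsilon/4$ from one of $v_\pm$. For large $L_2$, (9) shows that $y$ fails with probability at least $3/4$ under the corresponding tilted law.

The likelihood ratio of either tilted law to the original law has second moment
$$\left(1+\frac{4t^2}{(m-1)^2}\right)^{m(m-1)}\le e^{8t^2}.$$
By Cauchy–Schwarz, $y$ fails under the original law with probability at least $\frac9{16}e^{-8t^2}$. For small $c$,
$$t^2=L_2^2\max\{\epsilon g^2,1\}\le\tfrac1{16}\log(2/\delta).$$
The failure probability is thus at least $\frac9{16}\sqrt{\delta/2}>\delta$. ∎

## B Imported Results

**F1 (Ear decomposition [14]).** A connected multigraph without bridges can be built from any one of its nodes by successively adding ears. An ear is a path with at least one edge whose endpoints, possibly equal, are already present and whose inner nodes are new.

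**F2 (Convex concentration [15, 17]).** Let $f$ be a convex $1$-Lipschitz function of independent $[0,1]$-valued variables. Then $\Pr[|f-\mathbb Ef|>t]\le2e^{-c_0t^2}$ for an absolute constant $c_0>0$.

**F3 (Gaussian norms and nets [17]).** An $N\times N$ matrix $X$ of independent standard Gaussians satisfies $(\mathbb E\|X\|^q)^{1/q}\lesssim\sqrt{N+q}$ for $q\ge1$. For each $J\ge1$ there is a set $\mathcal N$ of at most $(4J+5)^N$ unit vectors such that $\|H\|\le(1+1/J)\max_{x\in\mathcal N}|\langle x,Hx\rangle|$ for every symmetric $N\times N$ matrix $H$.

**F4 (Moderate deviations [7]).** If $X\sim\operatorname{Bin}(k,1/2)$, $x\to\infty$ and $x=o(\sqrt k)$, then $\Pr[X\ge k/2+x\sqrt k/2]=e^{-(1+o(1))x^2/2}$.

**F5 (Weyl and Davis–Kahan; see [17]).** Symmetric matrices $X,Y$ satisfy $|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|$. If both are entrywise non-negative and $\lambda_1(X)>\lambda_2(X)$, then
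$$\|v_1(X)-v_1(Y)\|\lesssim\frac{\|X-Y\|}{\lambda_1(X)-\lambda_2(X)}.$$
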